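# A short proof of ergodicity for transport map accelerated Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the adaptive transport map sampler of Parno and Marzouk is ergodic. The main step divides the state space into cells on which the target density is nearly constant, and compares the probability of entering a cell with the probability of leaving it. An induction then shows that the chain is tight, however the maps are chosen. Convexity of the map objective makes the adaptation diminish, and Doeblin's argument completes the proof. No drift function, containment condition, or coupling is needed. The argument also dispenses with a curvature condition on the target, which the original proof uses but the original theorem does not assume.

## 1. Introduction

Adaptive Markov chain Monte Carlo (MCMC) methods use the history of a simulation to improve its proposal distribution [7]. The resulting samples no longer form a Markov chain, and they can fail to converge even when every transition kernel preserves the target [11]. Parno and Marzouk [10] proposed an adaptive method that fits a *transport map* to past samples and makes Gaussian proposals in the transformed coordinates. Their main theorem says that the method is ergodic for super-exponentially light targets, provided that the maps stay in a compact, uniformly bi-Lipschitz family.

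This paper gives an elementary proof of that theorem. We begin with the tools on which such results usually rest.

The standard route is a geometric drift condition. Roberts and Tweedie [12] and Jarner and Hansen [8] established one for random-walk Metropolis when the target has light tails and regular contours. Uniform versions underlie the adaptive theory in [1, 2, 13], and subgeometric versions are treated in [3]. The proof in [10] takes this route. It splits a drift integral over acceptance and rejection regions and places a cone inside the acceptance region, importing several estimates from Atchadé [2]. It then applies a coupling theorem of Roberts and Rosenthal [11].

Other work has made the general theory easier to use. Laitinen and Vihola [9] give an accessible martingale treatment for uniformly ergodic kernels. Craiu et al. [6] derive ergodicity through tightness, for samplers with bounded jumps that adapt only within a compact set. Closest to our final step is Chotard [5], who shows that, for continuous families of ergodic kernels, it is enough to have tightness and vanishing parameter increments. These two properties are hypotheses there, and verifying them is the main difficulty for the transport map sampler.

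We will verify both directly. Our principal contribution is the tightness argument. The chain enters a cell at a rate at most proportional to the cell's volume. A distant cell has many disjoint, slightly contracted copies beside it, where the target density is comparable or larger, so the chain leaves at an arbitrarily large multiple of that rate. The volume cancels, and the shape of the contours plays no role. The underlying fact, that level shells are radially thin, is also used in [8, 12]. Our weight $\pi^{1/2}$ is the counterpart of their drift function $\pi^{-1/2}$.

The other ingredients are familiar, and we prove them in the form we need. They are the Gaussian proposal bounds of [2, 10], the stability of strongly convex empirical minimizers (as in [4]), Doeblin's contraction, and the device of freezing the adaptation over a window [11].

Section 2 defines the sampler. Section 3 states three lemmas and deduces the theorem, and Section 4 concludes. The lemmas are proved in Appendix A. Appendix B is a supplement on discontinuous proposal drifts, and the main proof does not use it.

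## 2. Adaptive transport map MCMC

This section recalls the construction of [10] for a positive probability density $\pi$ on $\mathbb R^n$. We also write $\pi$ for the corresponding measure. The norm of a signed measure is $\|\sigma\|=|\sigma|(\mathbb R^n)$.

### 2.1. Maps and constraints

The maps have the form $T_\gamma=\sum_{a=1}^M\gamma^a\psi_a$ with $\gamma\in\mathbb R^M$, where the basis functions $\psi_a:\mathbb R^n\to\mathbb R^n$ are $C^1$ and linearly independent. Let $\Gamma\subset\mathbb R^M$ be a compact set such that, for all $\gamma\in\Gamma$ and all $x,y,i$,

$$
\lambda_{\min}|x-y|\le |T_\gamma(x)-T_\gamma(y)|\le\lambda_{\max}|x-y|,
\qquad \partial_iT_{\gamma,i}(x)\ge\lambda_{\min}>0. \tag{2.1}
$$

The first condition makes $T_\gamma$ a diffeomorphism whose Jacobian has singular values in $[\lambda_{\min},\lambda_{\max}]$. For the increasing triangular maps of [10] it implies the second, since the diagonal entries of the Jacobian are its eigenvalues. We make no other use of triangularity.

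### 2.2. Map-based proposals

As in [10, Appendix B], the reference proposal from $r$ is $N(r+m(r),\Sigma)$, with a bounded drift $m$ and a fixed positive definite $\Sigma$. If $\varphi_\Sigma$ denotes the $N(0,\Sigma)$ density, the induced proposal from $x$ has density

$$
q_\gamma(x,y)=\varphi_\Sigma\big(T_\gamma(y)-T_\gamma(x)-m(T_\gamma(x))\big)\,|\det\nabla T_\gamma(y)|.
$$

The Metropolis–Hastings kernel $P_\gamma(x,\cdot)$ moves to $y$ with density

$$
a_\gamma(x,y)=\min\Big\{q_\gamma(x,y),\ \frac{\pi(y)}{\pi(x)}\,q_\gamma(y,x)\Big\}, \tag{2.2}
$$

and otherwise stays at $x$. Since $\pi(x)a_\gamma(x,y)$ is symmetric, $\pi P_\gamma=\pi$.

### 2.3. Map updates

Fix $\theta_0\in\mathbb R^n$ and $\gamma_0\in\Gamma$. Given the history $\mathcal H_k$ of states and parameters up to time $k$, the algorithm draws $\theta_{k+1}$ from $P_{\gamma_k}(\theta_k,\cdot)$. The parameter changes only when $k$ is a positive multiple of a fixed integer $K_U$. At such a time, $\gamma_k$ minimizes

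$$
F_k(\gamma)=g(\gamma)+\sum_{s=0}^k\ell(\gamma,\theta_s),
\qquad
\ell(\gamma,x)=\tfrac12|T_\gamma(x)|^2-\sum_{i=1}^n\log\partial_iT_{\gamma,i}(x), \tag{2.3}
$$

subject to the linear constraints $\partial_iT_{\gamma,i}(\theta_s)\ge\lambda_{\min}$ for $i\le n$ and $s\le k$. The regularizer $g$ is typically quadratic, but may be any finite convex function.

The theorem of [10] concerns solutions of this convex problem that are confined to $\Gamma$. We use that hypothesis in the following form: at every update time,

$$
\gamma_k\in\Gamma,\quad\text{and}\quad \gamma_k\text{ minimizes }F_k\text{ over the convex hull }\operatorname{conv}\Gamma. \tag{2.4}
$$

By (2.1), all of $\operatorname{conv}\Gamma$ is feasible. Hence (2.4) holds for any compact $\Gamma$ satisfying (2.1) that contains the solutions. It also holds when a convex $\Gamma$ is imposed as an extra constraint. As in [10], the update is always a convex problem; minimization over a nonconvex feasible set is not considered.

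## 3. Convergence analysis

Assume that $\pi$ is positive, continuous, and *super-exponentially light*. The last condition means that $U=-\log\pi$ is differentiable outside a ball and

$$
\frac{x}{|x|}\cdot\nabla U(x)\longrightarrow\infty\qquad\text{as }|x|\to\infty. \tag{3.1}
$$

It follows that $U(x)-|x|$ is bounded below, so $\pi$ is bounded.

We also take $m$ to be continuous. This is implicit in [10], whose proof uses continuity of $\gamma\mapsto P_\gamma(x,A)$. Appendix B removes even this requirement for the polynomial maps used there.

### 3.1. The limits of geometric drift

The drift estimate in [10, Appendix B] invokes a curvature condition in addition to (3.1). Some such addition is unavoidable on that route, as an example from [12] shows.

Take $U(x)=x_1^2+x_1^2x_2^2+x_2^2+\text{const}$, with the identity map and $m=0$. Then $x\cdot\nabla U(x)\ge2|x|^2$, so (3.1) holds. For fixed $u$ and $v\ne0$, however,

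$$
U(t+u,v)-U(t,0)=t^2v^2+O(t)\longrightarrow\infty\qquad\text{as }t\to\infty.
$$

The rejection probability at $(t,0)$ therefore tends to one. This rules out any inequality $PV\le\lambda V$ outside a bounded set, with $\lambda<1$ and $1\le V<\infty$. We will prove tightness instead, for which (3.1) is enough.

### 3.2. Convergence of the adaptive algorithm

The first lemma bounds all the kernels at once.

**Lemma 3.1 (Kernel bounds).** *There are positive functions $g_L(u)=ce^{-C|u|^2}$ and $g_U(u)=Ce^{-c|u|^2}$ such that, for all $\gamma\in\Gamma$ and all $x,y$,*

$$
g_L(y-x)\min\{1,e^{U(x)-U(y)}\}\le a_\gamma(x,y)\le g_U(y-x)\min\{1,e^{U(x)-U(y)}\}. \tag{3.2}
$$

*In particular, for each closed ball $B$ there is a measure $\nu_B$, with an everywhere positive density, such that $P_\gamma(x,\cdot)\ge\nu_B$ for all $x\in B$ and $\gamma\in\Gamma$.*

The second lemma is the main step. It does not depend on the update rule.

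**Lemma 3.2 (Tightness).** *For any $\mathcal H_k$-measurable choices $\gamma_k\in\Gamma$,*

$$
\lim_{R\to\infty}\ \sup_k\,\mathbb P(|\theta_k|>R)=0.
$$

The third lemma lets us freeze the map over a window of fixed length.

**Lemma 3.3 (Diminishing adaptation).** *Under (2.4), $\gamma_{k+1}-\gamma_k\to0$ in probability. Moreover, for each fixed $j\ge0$,*

$$
\Delta_{k,j}:=\mathbb E\,\big\|P_{\gamma_{k+j}}(\theta_{k+j},\cdot)-P_{\gamma_k}(\theta_{k+j},\cdot)\big\|\longrightarrow0\qquad\text{as }k\to\infty.
$$

Together, these give the theorem of [10, Section 5.2].

**Theorem 3.4 (Ergodicity).** *Let $\pi$ and $m$ be as above, and let the parameters be confined as in (2.4) to a compact set $\Gamma$ on which (2.1) holds. Then, for every $\theta_0\in\mathbb R^n$ and $\gamma_0\in\Gamma$,*

$$
\|\mathbb P(\theta_k\in\cdot)-\pi\|\longrightarrow0 .
$$

*Proof.* Fix $\varepsilon>0$. By Lemma 3.2, there is a closed ball $B$ with $\pi(B^c)\le\varepsilon$ and $\mathbb P(\theta_k\notin B)\le\varepsilon$ for all $k$. Put $\delta=\nu_B(\mathbb R^n)\in(0,1]$.

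By Lemma 3.1, the measure $P_\gamma(x,\cdot)-1_B(x)\nu_B$ is nonnegative and has mass $1-\delta1_B(x)$. A signed measure $\sigma$ of total mass zero has $\sigma(B)=-\sigma(B^c)$, and so

$$
\|\sigma P_\gamma\|\le\|\sigma\|-\delta|\sigma|(B)+\delta|\sigma(B)|
\le(1-\delta)\|\sigma\|+2\delta|\sigma|(B^c). \tag{3.3}
$$

Let $\rho_{k,j}$ be the conditional law of $\theta_{k+j}$ given $\mathcal H_k$, and put $D_{k,j}=\mathbb E\|\rho_{k,j}-\pi\|\le2$. Since $\gamma_k$ is $\mathcal H_k$-measurable,

$$
\rho_{k,j+1}-\rho_{k,j}P_{\gamma_k}
=\mathbb E\big[P_{\gamma_{k+j}}(\theta_{k+j},\cdot)-P_{\gamma_k}(\theta_{k+j},\cdot)\,\big|\,\mathcal H_k\big].
$$

The expected norm of this difference is at most $\Delta_{k,j}$. Applying (3.3) with $\sigma=\rho_{k,j}-\pi$ and $\gamma=\gamma_k$, and taking expectations, we obtain

$$
D_{k,j+1}\le(1-\delta)D_{k,j}+4\delta\varepsilon+\Delta_{k,j}.
$$

Lemma 3.3 and induction on $j$ give $\limsup_kD_{k,j}\le2(1-\delta)^j+4\varepsilon$. Since $\|\mathbb P(\theta_{k+j}\in\cdot)-\pi\|\le D_{k,j}$, the result follows on letting $j\to\infty$ and then $\varepsilon\to0$. ∎

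## 4. Conclusions

We have proved ergodicity of the transport map sampler without establishing a convergence rate for any of its kernels. The bi-Lipschitz condition supplies Gaussian bounds, the light tails supply tightness, and the quadratic term in the objective makes the adaptation diminish.

The tightness argument uses only (3.1) and (3.2). It therefore applies to other adaptive Metropolis–Hastings methods with two-sided Gaussian proposal bounds, even for targets like that of Section 3.1, where geometric drift fails.

## Appendix A. Proofs of the lemmas

### A.1. Kernel bounds

*Proof of Lemma 3.1.* Let $\bar m=\sup|m|$. By (2.1), the vector $w=T_\gamma(y)-T_\gamma(x)-m(T_\gamma(x))$ satisfies

$$
\tfrac12\lambda_{\min}^2|y-x|^2-\bar m^2\le|w|^2\le2\lambda_{\max}^2|y-x|^2+2\bar m^2,
$$

and $\lambda_{\min}^n\le|\det\nabla T_\gamma|\le\lambda_{\max}^n$. Hence $g_L(y-x)\le q_\gamma(x,y)\le g_U(y-x)$ for suitable $c$ and $C$. Both bounds are symmetric in $x$ and $y$, so (2.2) gives (3.2). For the density of $\nu_B$, take $(\pi(y)/\sup\pi)\min_{x\in B}g_L(y-x)$. ∎

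### A.2. Tightness

*Proof of Lemma 3.2.* Partition $\mathbb R^n$ into *cells*, the nonempty sets of the form

$$
S_{z,h}=\{x\in z+[0,1)^n:\ h\le U(x)<h+1\},\qquad z\in\mathbb Z^n,\ h\in\mathbb Z.
$$

Each cube contains finitely many cells, because $U$ is continuous. Every cell has $h\ge|z|-\text{const}$, so the sum of $e^{-h/2}$ over all cells is finite. It therefore suffices to find a constant $A$ such that

$$
\mathbb P(\theta_k\in S_{z,h})\le Ae^{-h/2}\qquad\text{for all cells and all }k. \tag{A.1}
$$

*Entering a cell.* Write $S=S_{z,h}$, and let $G(w)$ be the maximum of $g_U$ on $w+[-1,1]^n$. If $x$ lies in a different cell $S'=S_{z',h'}$, then (3.2) gives

$$
P_\gamma(x,S)\le e\,G(z-z')\min\{1,e^{h'-h}\}\operatorname{vol}(S).
$$

Since $e^{-h'/2}\min\{1,e^{h'-h}\}=e^{-h/2}e^{-|h-h'|/2}$, it follows that

$$
\sum_{S'\ne S}e^{-h'/2}\sup_{\gamma\in\Gamma,\,x\in S'}P_\gamma(x,S)\le\beta\operatorname{vol}(S)\,e^{-h/2}, \tag{A.2}
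$$

where $\beta=e\sum_{w\in\mathbb Z^n}G(w)\sum_{i\in\mathbb Z}e^{-|i|/2}<\infty$.

*Leaving a cell.* We claim that all but finitely many cells satisfy

$$
P_\gamma(x,S^c)\ge\beta\operatorname{vol}(S)\qquad\text{for all }x\in S,\ \gamma\in\Gamma. \tag{A.3}
$$

Put $b=e^{-1}\min_{|u|\le2+\sqrt n}g_L(u)$ and fix an integer $N\ge2\beta/b$. Let $|z|$ be so large that:

- $|z|/2\le|x|\le2|z|$ for all $x\in S$;
- $(1-1/|z|)^n\ge1/2$;
- the radial derivative of $U$ is at least $2N$ on $\{|x|\ge|z|/4\}$.

By (3.1), this excludes only finitely many cells. Consider the contracted copies

$$
t_iS,\qquad t_i=1-\frac{i}{N|z|},\qquad i=0,\dots,N.
$$

Each has volume at least $\operatorname{vol}(S)/2$, and they are pairwise disjoint. Indeed, suppose that $t_ix=t_lx'$ with $i<l$ and $x,x'\in S$. Then $x'$ lies on the ray through $x$, and $|x'|-|x|\ge(t_i-t_l)|x|\ge1/(2N)$. Thus $U(x')\ge U(x)+1$, which is impossible within one cell.

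Every point $y$ of a copy is obtained by moving a point of $S$ radially inward by at most $2$, within the region where $U$ increases radially. Hence $U(y)<h+1$, and $|y-x|\le2+\sqrt n$ for every $x\in S$. By (3.2), $a_\gamma(x,y)\ge b$. Integrating over the copies with $i\ge1$ gives $P_\gamma(x,S^c)\ge Nb\operatorname{vol}(S)/2$, which proves (A.3).

*Induction.* Choose $A$ so that $Ae^{-h/2}\ge1$ for the finitely many excluded cells and for the cell containing $\theta_0$. Then (A.1) holds for all cells at time $0$, and for the excluded cells at all times. Suppose that it holds at time $k$. For any cell satisfying (A.3), conditioning on $\mathcal H_k$ and using (A.2) gives

$$
\mathbb P(\theta_{k+1}\in S)\le\big(1-\beta\operatorname{vol}(S)\big)Ae^{-h/2}+\beta\operatorname{vol}(S)\,Ae^{-h/2}=Ae^{-h/2}.
$$

Here $1-\beta\operatorname{vol}(S)\ge0$ by (A.3). This proves (A.1). ∎

### A.3. Diminishing adaptation

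We use Lévy's conditional Borel–Cantelli lemma [14, Section 12.15]: if $E_k\in\mathcal H_k$, then infinitely many $E_k$ occur almost surely on the event $\{\sum_k\mathbb P(E_{k+1}\mid\mathcal H_k)=\infty\}$.

*Proof of Lemma 3.3.* We first show that

$$
\kappa_k:=\min_{|d|=1}\sum_{s=0}^k|T_d(\theta_s)|^2\longrightarrow\infty\qquad\text{almost surely}. \tag{A.4}
$$

The probability of visiting a ball $B$ infinitely often is at least $\inf_k\mathbb P(\theta_k\in B)$. By Lemma 3.2, the chain therefore almost surely visits some centered ball $B$ of integer radius infinitely often. After each visit, it enters a given nonempty open set $O$ with conditional probability at least $\nu_B(O)>0$. Lévy's lemma, applied to a countable base, shows that almost surely every nonempty open set is visited infinitely often.

For $d\ne0$, the map $T_d$ is continuous and not identically zero, so the sum in (A.4) increases to infinity. For any $H$, the open sets $\{d:\sum_{s\le k}|T_d(\theta_s)|^2>H\}$ thus form an increasing cover of the unit sphere. Compactness gives (A.4).

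Now let $k$ be an update time and let $\gamma\in\Gamma$. Apply the parallelogram identity to the quadratic terms of (2.3), and convexity to the others. Together with (2.4), this gives

$$
F_k(\gamma_k)\le F_k\Big(\frac{\gamma+\gamma_k}{2}\Big)\le\frac{F_k(\gamma)+F_k(\gamma_k)}2-\frac{\kappa_k}{8}|\gamma-\gamma_k|^2. \tag{A.5}
$$

Take $\gamma=\gamma_l$, where $l=k+K_U$ is the next update time. Since $F_l(\gamma_l)\le F_l(\gamma_k)$,

$$
\frac{\kappa_k}{4}|\gamma_l-\gamma_k|^2\le F_k(\gamma_l)-F_k(\gamma_k)
\le\sum_{s=k+1}^{l}\big[\ell(\gamma_k,\theta_s)-\ell(\gamma_l,\theta_s)\big].
$$

The last sum has $K_U$ terms, and $\ell$ is bounded on $\Gamma\times B$ for every ball $B$. By Lemma 3.2, the sum is bounded in probability. Hence (A.4) gives $\gamma_{k+1}-\gamma_k\to0$ in probability, and so $\gamma_{k+j}-\gamma_k\to0$ in probability for each fixed $j$.

Finally,

$$
\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|\le2\|a_\gamma(x,\cdot)-a_{\gamma'}(x,\cdot)\|_{L^1}.
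$$

By (3.2) and dominated convergence, $(\gamma,x)\mapsto a_\gamma(x,\cdot)$ is continuous into $L^1$. It is thus uniformly continuous on $\Gamma\times B$ for every closed ball $B$. With Lemma 3.2, this shows that the norm in the definition of $\Delta_{k,j}$ tends to zero in probability. That norm is at most $2$, so $\Delta_{k,j}\to0$. ∎

## Appendix B. Discontinuous drifts

Continuity of $m$ was used only in the last paragraph of Appendix A.3. It can be dropped when the basis is slightly smoother, as it is for polynomials and for their radially linear extensions in [10].

**Proposition B.1.** *If the Jacobians $\nabla\psi_a$ are locally Lipschitz, then Theorem 3.4 holds for every bounded Borel drift $m$.*

*Proof.* We need only show that $\Delta_{k,j}\to0$. Fix $\varepsilon>0$. We first claim that, for all sufficiently small $\eta>0$, every Borel set $Z$ of volume at most $\eta$ satisfies

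$$
\limsup_k\mathbb P\big(T_{\gamma_{k-i}}(\theta_k)\in Z\big)\le4\varepsilon\qquad\text{for each }i\ge0. \tag{B.1}
$$

Choose $B$ and $\delta$ as in the proof of Theorem 3.4, and choose $L$ with $(1-\delta)^L\le\varepsilon$. Outside an event of probability at most $3\varepsilon$, there is a time $s\in(k-L,k]$ at which a proposal $y\in B$ was accepted and $\theta_s=\dots=\theta_k=y$.

Fix $s$, condition on $\mathcal H_{s-1}$, and suppose that $\kappa_{s-1}>0$. On the event just described, $\gamma_{k-i}=\Phi(y)$ for a function $\Phi$. This function is constant if no update occurs in $[s,k-i]$. Otherwise, $\Phi(y)$ is the unique minimizer over $\operatorname{conv}\Gamma$ of $F_{s-1}+p\,\ell(\cdot,y)$, for a fixed $p\le L$.

Let $Y=\{y\in B:\Phi(y)\in\Gamma\}$. The gradient $\nabla_\gamma\ell(\gamma,y)$ is Lipschitz in $y\in B$, with a constant $C_B$ that is uniform over $\operatorname{conv}\Gamma$. Adding the two instances of (A.5) for $y,y'\in Y$ gives

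$$
\tfrac12\kappa_{s-1}|\Phi(y)-\Phi(y')|^2\le LC_B\,|y-y'|\,|\Phi(y)-\Phi(y')|.
$$

Once $\kappa_{s-1}$ exceeds a constant determined by $B$ and $L$, this and (2.1) yield

$$
|T_{\Phi(y)}(y)-T_{\Phi(y')}(y')|\ge\tfrac12\lambda_{\min}|y-y'|\qquad\text{on }Y.
$$

The set of $y\in Y$ with $T_{\Phi(y)}(y)\in Z$ then has volume at most $(2/\lambda_{\min})^n\eta$. The proposal density is at most $g_U(0)$. Summing over $s$ and using (A.4), we bound the left side of (B.1) by $3\varepsilon+Lg_U(0)(2/\lambda_{\min})^n\eta$. This proves the claim.

By the theorems of Lusin and Tietze, there is a continuous $\tilde m$ with $|\tilde m|\le\sqrt n\,\bar m$ that equals $m$ outside a set $Z$ of volume at most $\eta$. Let $\tilde P_\gamma$ be the kernel with drift $\tilde m$. The two densities (2.2) agree unless $T_\gamma(x)$ or $T_\gamma(y)$ lies in $Z$. By (2.1) and Lemma 3.1,

$$
\|P_\gamma(x,\cdot)-\tilde P_\gamma(x,\cdot)\|\le2\cdot1_Z(T_\gamma(x))+C'\eta,
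$$

with $C'$ independent of $\eta$. The last paragraph of Appendix A.3 applies to $\tilde P_\gamma$, evaluated along the original chain. Using (B.1) with $i=0$ and $i=j$, we obtain $\limsup_k\Delta_{k,j}\le16\varepsilon+2C'\eta$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

## References

[1] C. Andrieu and É. Moulines, *On the ergodicity properties of some adaptive MCMC algorithms*, Ann. Appl. Probab., 16 (2006), pp. 1462–1505.

[2] Y. F. Atchadé, *An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift*, Methodol. Comput. Appl. Probab., 8 (2006), pp. 235–254.

[3] Y. F. Atchadé and G. Fort, *Limit theorems for some adaptive MCMC algorithms with subgeometric kernels*, Bernoulli, 16 (2010), pp. 116–154.

[4] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res., 2 (2002), pp. 499–526.

[5] A. Chotard, *Ergodicity of an adaptive MCMC sampler under a probability bound*, arXiv:2602.06568, 2026.

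[6] R. V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G. O. Roberts, and J. S. Rosenthal, *Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms*, Ann. Appl. Probab., 25 (2015), pp. 3592–3623.

[7] H. Haario, E. Saksman, and J. Tamminen, *An adaptive Metropolis algorithm*, Bernoulli, 7 (2001), pp. 223–242.

[8] S. F. Jarner and E. Hansen, *Geometric ergodicity of Metropolis algorithms*, Stochastic Process. Appl., 85 (2000), pp. 341–361.

[9] P. Laitinen and M. Vihola, *An invitation to adaptive Markov chain Monte Carlo convergence theory*, Electron. J. Probab., 31 (2026); arXiv:2408.14903.

[10] M. D. Parno and Y. M. Marzouk, *Transport map accelerated Markov chain Monte Carlo*, SIAM/ASA J. Uncertain. Quantif., 6 (2018), pp. 645–682; arXiv:1412.5492.

[11] G. O. Roberts and J. S. Rosenthal, *Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms*, J. Appl. Probab., 44 (2007), pp. 458–475.

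[12] G. O. Roberts and R. L. Tweedie, *Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms*, Biometrika, 83 (1996), pp. 95–110.

[13] E. Saksman and M. Vihola, *On the ergodicity of the adaptive Metropolis algorithm on unbounded domains*, Ann. Appl. Probab., 20 (2010), pp. 2178–2203.

[14] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
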